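# Maximum Likelihood for Bounded Electorates, and Consistent Tiebreaking for STV in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A preference function (PF) turns a profile of complete rankings of $m$ alternatives into one or more aggregate rankings. Conitzer, Rognlie, and Xia showed that Single Transferable Vote (STV) is not a maximum likelihood estimator (MLE), but becomes one under any bound on the number of votes. We characterize this property for all neutral rules with convex, rational polyhedral winning regions. Each such rule has a canonical chain of subgroups of $S_m$, and it has the property exactly when the chain reaches the trivial group. If the chain has length $d$, then for $N$ votes the log-likelihood ratios must range over a factor of order $N^{d-1}$, and this suffices. For STV, $d=m-1$.

Our main result is that every rule with this property has a tiebreaking that is anonymous, neutral, and consistent, is an MLE for every bounded electorate, and leaves only the ties forced by symmetries of the profile. For STV and all other positional elimination rules, it runs in polynomial time. This yields a polynomial-time PF that is anonymous, neutral, consistent, and Paretian and ranks Condorcet winners first. In contrast, winner determination under the consistent tiebreaking proposed by Conitzer, Rognlie, and Xia is $\mathrm{P}^{\mathrm{NP}}$-complete, which answers their question about its complexity.

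## 1 Introduction

Suppose that several voters each rank a set of alternatives, and that we must combine their votes into one ranking. One way to justify a rule for this task is to regard the votes as independent noisy observations of a correct ranking, and to show that the rule computes the maximum likelihood estimate. Conitzer and Sandholm [6] asked which common rules can be justified in this way. A necessary condition is *consistency*: if two electorates share some winning rankings, then exactly these win when the electorates are merged.

Conitzer, Rognlie, and Xia [5] showed that the neutral MLEs are the neutral *simple ranking scoring functions* (SRSFs). They also found that STV occupies an intermediate position. It is not an SRSF, but it is a lexicographic composition of SRSFs, called an *extended ranking scoring function* (ERSF). As a result, for every $N$ there is a noise model that makes STV the MLE on up to $N$ votes. This raises two general questions: which rules are MLEs in this bounded sense, and what must their noise models look like?

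A third question concerns ties. Breaking STV's ties by a fixed order of the alternatives violates neutrality. Following all possible resolutions, called PUT-STV in [5], violates consistency and makes winner determination NP-complete. The other proposal in [5], ERSF-STV, is neutral and consistent, but its complexity was left open.

Later work studies parallel-universes versions of other sequential rules [2] and general tiebreaking schemes [7], and characterizes STV using a weakening of consistency [11]. Xia [13] gives polynomial-time tiebreaking that achieves anonymity, neutrality, and resoluteness on every profile where this is possible. To our knowledge, no earlier version of STV is simultaneously anonymous, neutral, consistent, and computable in polynomial time.

We answer the three questions for *polyhedral rules*: neutral rules in which each ranking wins, apart from ties, on a cone defined by finitely many rational linear inequalities. Section 3 characterizes those that are MLEs for every bounded electorate by a chain of subgroups. Section 4 shows that the length of the chain determines how extreme the noise model must be, and Section 5 determines the possible lengths. Section 6 proves that all of these rules admit neutral and consistent tiebreaking with only unavoidable ties. Each winner is obtained by letting a single voter settle every tie, so there are at most as many rankings to examine as there are votes.

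Section 7 applies this to elimination rules. One consequence concerns the theorem of Bartholdi, Tovey, and Trick [1] that neutral, consistent, Condorcet PFs are NP-hard. That theorem uses the Condorcet condition of Young and Levenglick [14], which constrains every adjacent pair in the output. We show that under the ordinary requirement that a Condorcet winner be ranked first, a polynomial-time PF exists.

Several ingredients have antecedents. The construction in Section 3 is an equivariant version of the iterated finest regular coarsening of Jaume and Rote [9]. Subgroup chains are used to build convex fundamental domains in [12]. Using a voter as a tiebreaker goes back at least to Zavist and Tideman [15]. Our final tiebreaking comparison is a canonical-form comparison in the spirit of [13]. The new step in Section 6 is to interleave partial comparisons of this kind with the stages of the rule, which gives consistency and efficiency together.

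## 2 Definitions

Let $A$ be a set of $m\ge2$ alternatives. A *ranking* is a bijection $r:\{1,\dots,m\}\to A$, with $r(1)$ on top, and $L$ is the set of rankings. A *profile* $V$ is a multiset of rankings, called votes. We identify it with an integer point of $\Omega=\mathbb R_{\ge0}^L$.

A PF $f$ assigns a nonempty set of rankings to each profile, so anonymity is built in. It is *neutral* if $f(\pi V)=\pi f(V)$ for every permutation $\pi$ of $A$. It is *consistent* if $f(V+V')=f(V)\cap f(V')$ whenever the intersection is nonempty.

A *score function* is a map $s:L\times L\to\mathbb R$. We write $s(p,r)=\sum_v p(v)s(v,r)$ for $p\in\mathbb R^L$, and call $s$ neutral if $s(\pi v,\pi r)=s(v,r)$ for all $\pi,v,r$. The *ERSF of depth $k$* given by $s_1,\dots,s_k$ selects the rankings that lexicographically maximize $(s_1(V,r),\dots,s_k(V,r))$. An SRSF is an ERSF of depth one. Every ERSF is consistent [5, Proposition 4].

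A *noise model* gives a distribution $P(\cdot\mid r)$ on $L$ for each $r$. We take all probabilities to be positive. Its MLE selects the maximizers of $\prod_{v\in V}P(v\mid r)$. The following is a quantitative form of two constructions in [5].

**Lemma 1** *Let $s_1,\dots,s_k$ be neutral integer score functions with $|s_j(v,r)-s_j(v,r')|\le\beta$ for an integer $\beta\ge1$. For $N\ge1$, put $M=\beta N+1$ and $s=\sum_jM^{k-j}s_j$. There is a constant $Z$ such that $P(v\mid r)=e^{s(v,r)}/Z$ is a noise model. Its MLE agrees with the ERSF on all profiles with at most $N$ votes.*

**Proof:** By neutrality, $Z=\sum_ve^{s(v,r)}$ does not depend on $r$. Suppose that the total scores of two rankings first differ at level $j$. That level contributes at least $M^{k-j}$ to the difference under $s$. All later levels together contribute at most $\beta N\sum_{i>j}M^{k-i}=M^{k-j}-1$. ∎

Let $G=S_m$ be the group of permutations of the positions. For a subgroup $H$, the sets $rH=\{r\circ\sigma:\sigma\in H\}$ partition $L$. We call them *$H$-blocks*.

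**Definition 1** *A* chain rule *consists of subgroups $G=H_0>H_1>\dots>H_d=\{1\}$ and neutral integer score functions $s_1,\dots,s_d$, where $s_j(v,r)$ depends on $r$ only through $rH_j$. A* run *on $V$ starts from $B_0=L$. At stage $j$, it chooses an $H_j$-block $B_j\subseteq B_{j-1}$ with the greatest score $s_j(V,\cdot)$. Its outcome is the single ranking in $B_d$.*

The main examples are the *positional elimination rules*. Such a rule has an integer scoring vector for each possible number of remaining alternatives. It repeatedly removes an alternative with the lowest score and puts it in the lowest vacant position. Plurality scores give STV, veto scores give Coombs' rule, and Borda scores give Baldwin's rule. Here $H_j$ fixes each of the last $j$ positions. The score $s_j(v,r)$ is minus the number of points that $r(m-j+1)$ receives from $v$ restricted to $\{r(1),\dots,r(m-j+1)\}$.

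The next definition describes a rule without assuming a scoring representation and without specifying its ties.

**Definition 2** *A* polyhedral rule *$g$ is a family of sets*
$$D_r=\{p\in\Omega:\ell(p)>0\text{ for all }\ell\in\Lambda_r\}\qquad(r\in L),$$
*where each $\Lambda_r$ is a finite set of rational linear forms. The sets must be pairwise disjoint, have dense union in $\Omega$, and satisfy $D_{\pi r}=\pi D_r$. A profile $V\in D_r$ is* tie-free, *and we put $g(V)=r$.*

Convexity of the $D_r$ expresses consistency on tie-free profiles. A chain rule defines a polyhedral rule by
$$\Lambda_r=\{s_j(\cdot,r)-s_j(\cdot,r'):1\le j\le d,\ r'\in rH_{j-1}\setminus rH_j\},\tag{1}$$
provided that none of these forms is zero. This covers STV, Coombs' rule, Baldwin's rule, and, with $d=1$, Kemeny's rule.

## 3 Equivalence of bounded-electorate MLEs and chain rules

Fix a polyhedral rule $g$. By neutrality, every $D_r$ is nonempty. It is relatively open in $\Omega$, so it contains a profile $z_r$ whose entries are all positive. Its closure is
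$$C_r=\{p\in\Omega:\ell(p)\ge0\text{ for all }\ell\in\Lambda_r\}.$$
This cone is generated by a finite set $E_r$ of profiles, and $C_r+D_r\subseteq D_r$.

For $B\subseteq L$, let $K(B)$ be the set of functions $t:L\times B\to\mathbb R$ satisfying
$$t(e,r)\ge t(e,r')\qquad\text{for all }r,r'\in B\text{ and }e\in E_r.\tag{2}$$
These are the scores on $B$ that never contradict $g$, though they may leave ties. They form a rational polyhedral cone. Write $r\sim_Br'$ if $t(\cdot,r)=t(\cdot,r')$ for every $t\in K(B)$.

Start with $H_0=G$. Given $H_j$, split every $H_j$-block $B$ into its $\sim_B$-classes. The resulting partition of $L$ is invariant under renaming alternatives. Renaming acts transitively on $L$, so the set
$$H_{j+1}=\{\sigma\in G:r\text{ and }r\sigma\text{ lie in the same class}\}$$
does not depend on $r$. It is closed under products, hence is a subgroup of $H_j$, and the classes are its blocks. Let $d$ be the first index with $H_{d+1}=H_d$. The sequence is constant from then on.

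**Definition 3** *The chain $H_0>\dots>H_d$ is the* canonical chain *of $g$.*

**Lemma 2** *For $1\le j\le d$, there is a neutral integer score function $s_j$, constant on $H_j$-blocks in its second argument, such that $s_j(p,r)>s_j(p,r')$ whenever $p\in D_r$ and $r'\in rH_{j-1}\setminus rH_j$.*

**Proof:** Fix an $H_{j-1}$-block $B$. Let $t\in K(B)$ and $r,r'\in B$, and put $h=t(\cdot,r)-t(\cdot,r')$. Then $h\ge0$ on $C_r$. We claim that either $h=0$ or $h>0$ throughout $D_r$.

Suppose that $h(p)=0$ for some $p\in D_r$. For every vote $v$ and small $\epsilon>0$, we have $p+\epsilon v\in D_r$, so $h(v)\ge0$. But $h(z_{r'})\le0$, and all entries of $z_{r'}$ are positive. Thus $h=0$, proving the claim.

Now let $t$ be the sum of a finite set of integer generators of $K(B)$. If $r\not\sim_Br'$, some generator distinguishes them, so the claim gives $t(p,r)>t(p,r')$ on $D_r$. Extend $t$ by zero for second arguments outside $B$, and set
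$$s_j(v,r)=\sum_\pi t(\pi v,\pi r).$$
This function is neutral and constant on $H_j$-blocks. Each $\pi$ maps a given $H_{j-1}$-block either onto $B$ or outside $B$, and some $\pi$ maps it onto $B$. The strict inequalities follow. ∎

For any score function $s$, define its variation within $H_j$-blocks by
$$\delta_j(s)=\max\{|s(v,r)-s(v,r')|:v,r\in L,\ r'\in rH_j\}.$$
Say that $s$ *fits $g$ up to $N$* if $g(V)$ maximizes $s(V,\cdot)$, not necessarily uniquely, for every tie-free $V$ with at most $N$ votes.

**Lemma 3** *There is a constant $C$, depending only on $g$, such that if $N\ge C$ and $s$ fits $g$ up to $N$, then*
$$\delta_{j+1}(s)\le\frac CN\,\delta_j(s)\qquad(0\le j\le d).$$

**Proof:** We use Hoffman's bound [8]: for a fixed finite feasible system of linear inequalities, the distance of any point from the solution set is at most a constant times its largest violation.

Let $R$ bound the number of votes in every $z_r$ and every member of every $E_r$. Assume $N\ge4R$ and put $k=\lfloor N/R\rfloor-1$, so that $k\ge N/(2R)$. Fix an $H_j$-block $B$, rankings $r,r'\in B$, and $e\in E_r$. The profile $ke+z_r$ lies in $D_r$ and has at most $N$ votes. Therefore
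$$s(e,r)-s(e,r')\ \ge\ -\frac{s(z_r,r)-s(z_r,r')}{k}\ \ge\ -\frac{2R^2}{N}\,\delta_j(s).$$
So the restriction of $s$ to $L\times B$ violates (2) by at most $2R^2\delta_j(s)/N$. By Hoffman's bound, it is within $O(\delta_j(s)/N)$ of some $t\in K(B)$ in the maximum norm. Since $t$ is constant on $H_{j+1}$-blocks, the required bound holds inside $B$. There are finitely many blocks, so one constant serves for all of them. ∎

**Theorem 1** *For a polyhedral rule $g$ with canonical chain $H_0>\dots>H_d$, the following are equivalent.*

*(a) For every $N$, some noise model makes $g(V)$ the unique maximum likelihood ranking on all tie-free profiles with at most $N$ votes.*

*(b) The group $H_d$ is trivial.*

*(c) Some chain rule has $g(V)$ as its only possible outcome on every tie-free $V$.*

*(d) Some ERSF agrees with $g$ on all tie-free profiles.*

*When these hold, the least depth of an ERSF in (d) is $d$. The noise models in (a) and the ERSFs in (d) need not be neutral.*

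**Proof:** Lemma 2 gives (b) ⇒ (c). The scores of the chain rule define an ERSF, giving (c) ⇒ (d), and Lemma 1 gives (c) ⇒ (a).

Assume (a). Take $N$ larger than $C$ and than the sizes of the $z_r$, and let $s=\log P$. Since $H_{d+1}=H_d$, Lemma 3 gives $\delta_d(s)\le(C/N)\delta_d(s)$, so $\delta_d(s)=0$. All rankings in an $H_d$-block are thus equally likely on every profile. Uniqueness on $z_r$ gives (b).

Finally, let $t_1,\dots,t_k$ define an ERSF as in (d). We show by induction that $t_i$ is constant on $H_i$-blocks. Let $B$ be an $H_{i-1}$-block, let $r,r'\in B$, and let $V\in D_r$ be a profile. By induction, $r$ and $r'$ tie on all earlier levels. Since $r$ wins, $t_i(V,r)\ge t_i(V,r')$. Taking $V=qe+z_r$ with $e\in E_r$ and $q\to\infty$ gives (2). Hence $t_i$ restricts to a member of $K(B)$ and is constant on $H_i$-blocks.

It follows that the ERSF always outputs a union of $H_k$-blocks, so $H_k$ is trivial. This gives (b) and $k\ge d$. Lemma 2 attains depth $d$. ∎

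When the conditions hold, we call $d$ the *depth* of $g$.

## 4 The size of the noise model

The depth determines how unequal the log-likelihood ratios must be. For a noise model, write $\delta_j=\delta_j(\log P)$. Thus $\delta_0$ is the largest log-likelihood ratio that one vote can produce. Likewise, $\delta_{d-1}$ is the largest between two rankings that are separated only at the last stage.

**Theorem 2** *Fix a polyhedral rule $g$ of depth $d$, and let $N\to\infty$.*

1. *Every noise model whose log-likelihood fits $g$ up to $N$ satisfies $\delta_j=O(N^{-j}\delta_0)$ for $0\le j<d$.*
2. *There are noise models as in Theorem 1(a) with $\delta_j/\delta_0=\Theta(N^{-j})$ for all $0\le j<d$.*

*In particular, the best possible ratio $\delta_0/\delta_{d-1}$ in Theorem 1(a) is $\Theta(N^{d-1})$.*

**Proof:** Part 1 follows by iterating Lemma 3. For part 2, apply Lemma 1 to the scores of Lemma 2. Within an $H_j$-block, $s_1,\dots,s_j$ are constant and $s_{j+1}$ is not. Hence $\delta_j=\Theta(M^{d-j-1})$, where $M=\beta N+1$. ∎

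For $d\ge2$, this has a statistical consequence. Either some votes are extremely unlikely, or the entire electorate carries almost no information about the last stage.

**Corollary 1** *In the setting of Theorem 2(1), let $p_{\min}=\min_{v,r}P(v\mid r)$. If $r'\in rH_{d-1}$, the distributions of $N$ independent votes under $r$ and under $r'$ have total variation distance*
$$O\!\left(N^{3/2-d}\log(1/p_{\min})\right).$$

**Proof:** Draw $v$ from $P(\cdot\mid r)$ and let $X=\log(P(v\mid r)/P(v\mid r'))$. Then $|X|\le\delta_{d-1}$. Hoeffding's lemma gives
$$1=\mathbb E e^{-X}\le\exp(-\mathbb EX+\delta_{d-1}^2/2).$$
So the Kullback–Leibler divergence for $N$ votes is $N\,\mathbb EX\le N\delta_{d-1}^2/2$. By Pinsker's inequality, the total variation distance is at most $\sqrt N\,\delta_{d-1}/2$. Now use Theorem 2 and $\delta_0\le\log(1/p_{\min})$. ∎

## 5 Examples of canonical chains

Say that $r$ and $r'$ *meet along* a nonzero linear form $\ell$ if $C_r\cap C_{r'}$ contains a nonempty relatively open subset of the hyperplane $\ell=0$. To verify this, it suffices to find a strictly positive vector on the hyperplane at which every form in $\Lambda_r\cup\Lambda_{r'}$ other than $\pm\ell$ is positive.

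**Lemma 4** *Let $r,r',r''\in B$. Suppose that $r''$ meets both $r$ and $r'$ along $\ell$, and that $r$ meets $r'$ along a form $\ell'$ linearly independent of $\ell$. Then $r\sim_Br'$.*

**Proof:** Let $t\in K(B)$. The form $t(\cdot,r)-t(\cdot,r'')$ vanishes on $C_r\cap C_{r''}$, so it is a multiple of $\ell$. So is $t(\cdot,r')-t(\cdot,r'')$, and hence so is $t(\cdot,r)-t(\cdot,r')$. The last form is also a multiple of $\ell'$, so it is zero. ∎

Suppose that $g$ comes from a chain rule through (1), and that $B$ is one of its $H_j$-blocks. Then $s_{j+1}$ restricts to a member of $K(B)$ that distinguishes the $H_{j+1}$-blocks in $B$. To prove that the given chain is canonical, it therefore suffices to show, for every such $B$, that each $H_{j+1}$-block in $B$ lies in one $\sim_B$-class.

**Proposition 1** *Every chain $G=H_0>\dots>H_d=\{1\}$ is the canonical chain of a polyhedral rule. The greatest possible depth for $m$ alternatives is exactly $\lceil3m/2\rceil-b(m)-1$, where $b(m)$ is the number of ones in the binary expansion of $m$.*

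**Proof:** Let $s_j(v,r)=1$ if $v\in rH_j$, and $0$ otherwise. Each stage chooses the sub-block containing the most votes. (For $d=1$, this is the modal ranking rule [4].)

Consider two rankings that first separate into blocks $B'$ and $B''$. We can construct a positive vector $p$ by dividing the mass of each block among its sub-blocks in any positive proportions. At the separation, give $B'$ and $B''$ equal shares, larger than all other shares. At every other stage of either ranking, give its block the strictly largest share. This shows that the rankings meet along $p(B')-p(B'')$, where $p(B')=\sum_{v\in B'}p(v)$.

Now take distinct $r,r'$ in one $H_{j+1}$-block $B'\subset B$, and take $r''$ in another such block $B''\subset B$. Both $r$ and $r'$ meet $r''$ along $p(B')-p(B'')$. They meet each other along a form supported inside $B'$. Lemma 4 gives $r\sim_Br'$.

The stated number is the length of the longest subgroup chain in $S_m$, by the theorem of Cameron, Solomon, and Turull [3]. ∎

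## 6 Consistent tiebreaking

Let $\operatorname{Aut}(V)$ be the group of permutations $\pi$ of $A$ with $\pi V=V$. A neutral PF must output a union of $\operatorname{Aut}(V)$-orbits. It is therefore as decisive as neutrality allows if it always outputs one orbit.

Fix a chain rule. Call a linear order on $G$ *nested* if every left coset $\sigma H_j$ is an interval. Such an order exists: order the cosets of $H_1$, then the cosets of $H_2$ inside each of them, and so on. Fix a nested order. It induces an order on each $G/H_j$.

For a vote $v$ and a ranking $r$, the permutation $v^{-1}r\in G$ lists the positions that $v$ gives to $r(1),\dots,r(m)$. A vote can therefore break ties between blocks. Let $r_v(V)$ be the outcome of the run that, at each stage $j$, chooses from the highest-scoring blocks $rH_j$ the one for which $v^{-1}rH_j$ is earliest.

We now define the PF. For $Q\in G/H_j$, let
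$$c_j(V,r)_Q=\#\{v\in V:v^{-1}r\in Q\},$$
counting multiplicities. List these numbers from the earliest coset to the latest to obtain a vector $c_j(V,r)$. Like $s_j$, it depends on $r$ only through $rH_j$.

**Definition 4** *The* record *of $r$ on $V$ is the concatenation*
$$\kappa(V,r)=\big(s_1(V,r),\,c_1(V,r),\ s_2(V,r),\,c_2(V,r),\ \dots,\ s_d(V,r),\,c_d(V,r)\big).$$
*The PF $f^*$ selects the rankings with the lexicographically greatest record.*

**Theorem 3** *For every chain rule and every nested order, the following hold.*

1. *$f^*$ is a neutral ERSF. It is consistent, and for every $N$ it is the MLE of some noise model on all profiles with at most $N$ votes.*
2. *If $V$ is nonempty, every ranking in $f^*(V)$ equals $r_v(V)$ for some vote $v\in V$. In particular, it is the outcome of a run.*
3. *$f^*(V)$ is a single orbit of $\operatorname{Aut}(V)$.*

**Proof:** Each coordinate of $\kappa$ is a sum of integer scores over the votes. These scores are neutral because $(\pi v)^{-1}(\pi r)=v^{-1}r$. Together with Lemma 1, this proves part 1.

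For part 2, let $r\in f^*(V)$. Choose the vote $v\in V$ for which $v^{-1}r$ is earliest. Because the order is nested, for every $j$ the first nonzero coordinate of $c_j(V,r)$ is the one indexed by $v^{-1}rH_j$.

Suppose that $r'=r_v(V)$ differs from $r$, and let $j$ be least with $r'H_j\ne rH_j$. The two records agree on all stages before $j$. At stage $j$, the run producing $r'$ had $rH_j$ among its options, so $s_j(V,r')\ge s_j(V,r)$. Since $r$ has the greatest record, equality holds.

The run therefore broke a tie in favor of $r'$, which means that $v^{-1}r'H_j$ precedes $v^{-1}rH_j$. The vote $v$ then gives $c_j(V,r')$ a positive coordinate before the first nonzero coordinate of $c_j(V,r)$. So $r'$ has a greater record than $r$, a contradiction.

For part 3, let $r,r'\in f^*(V)$ and put $\pi=r'r^{-1}$. Since $H_d$ is trivial, the equality $c_d(V,r)=c_d(V,r')$ says that
$$V(r\sigma^{-1})=V(\pi r\sigma^{-1})\qquad\text{for all }\sigma\in G.$$
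Hence $\pi\in\operatorname{Aut}(V)$. All winners lie in one orbit, and by neutrality the whole orbit wins. ∎

**Corollary 2** *Every polyhedral rule satisfying Theorem 1(a) extends to a neutral, consistent PF that always outputs one $\operatorname{Aut}(V)$-orbit and is an MLE for every bounded electorate, including on tied profiles.*

**Proof:** Apply Theorem 3 to the chain rule in Theorem 1(c). ∎

## 7 Single Transferable Vote and other elimination rules

For an elimination rule, let $\sigma$ precede $\sigma'$ if $(\sigma(m),\dots,\sigma(1))$ is lexicographically greater than $(\sigma'(m),\dots,\sigma'(1))$. This order is nested. The run $r_v(V)$ resolves each tie by eliminating the tied alternative that $v$ ranks lowest. The vector $c_j(V,r)$ counts the votes according to the positions they give to the first $j$ eliminated alternatives.

**Theorem 4** *Given a nonempty profile and the integer scoring vectors of a positional elimination rule, all rankings in $f^*(V)$ can be listed in polynomial time.*

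**Proof:** For each distinct vote $v\in V$, carry out the elimination with $v$ as tiebreaker. By Theorem 3(2), the resulting list contains every winner. So $f^*(V)$ consists of the listed rankings with the greatest record.

Although $c_j(V,r)$ may be exponentially long, it has at most one nonzero coordinate per distinct vote. We find these coordinates by sorting the tuples
$$\big(v^{-1}r(m),\dots,v^{-1}r(m-j+1)\big)\qquad(v\in V).$$
Two records can then be compared by scanning the sorted lists. ∎

For example, the proof in [5] that PUT-STV is inconsistent uses the profile $2(abc)+bac+bca+cab+cba$, on which PUT-STV returns five rankings. Under $f^*$, the first-round tie eliminates $c$, which has the most last places. The remaining tie is decided by the two votes $abc$ against the one vote $bac$. The unique output is $abc$.

A PF is *Paretian* if, on nonempty profiles, it ranks $a$ above $b$ whenever every voter does. A *Condorcet winner* is an alternative that beats every other alternative by a strict majority.

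**Corollary 3** *There is a polynomial-time PF that is anonymous, neutral, consistent, and Paretian, ranks a Condorcet winner first whenever one exists, and is an MLE for every bounded electorate.*

**Proof:** Apply Theorems 3 and 4 to Baldwin's rule. A Condorcet winner has an above-average Borda score in every round, so no run eliminates it. If every voter prefers $a$ to $b$, then $a$ outscores $b$ while both remain, so every run ranks $a$ above $b$. ∎

We next determine the depth of STV. Theorem 3 of [5] shows that it is greater than one. Write $\operatorname{Pl}_p(S,x)$ for the *tally* of $x$ in $S$: the total weight in $p$ of the votes that rank $x$ first among $S$.

**Theorem 5** *STV has depth exactly $m-1$.*

**Proof:** We first show that tallies on different sets can be adjusted independently. For distinct $x,y\in S$, consider the signed difference of two votes
$$(A\setminus S,\ x,\ y,\ S\setminus\{x,y\})-(A\setminus S,\ y,\ x,\ S\setminus\{x,y\}),$$
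where each listed set has the same internal order in both. This moves one point from $y$ to $x$ on every set $S'$ with $\{x,y\}\subseteq S'\subseteq S$, and changes no other tally. Treating sets in decreasing order of size, we can realize any zero-sum change of tallies on each set.

By adding a small multiple of such a change to the uniform profile, we obtain a strictly positive vector. Thus we can prescribe, separately for every set, which alternatives have the lowest tally in it.

Now use the criterion following Lemma 4. Let $B$ be a block of the elimination chain with remaining set $T$, and let $B'$ be its sub-block that eliminates $a$ next. If $|T|=2$, then $B'$ is a singleton. Otherwise, it suffices to treat $r,r'\in B'$ that differ by swapping two adjacent alternatives $b,c$, since such swaps connect $B'$.

Let $S\subsetneq T$ be the remaining set at which $r$ and $r'$ diverge. They make the same elimination at every other set that both visit. Prescribe a lowest tie between $b$ and $c$ on $S$, and make all their other eliminations strict. This shows that $r$ and $r'$ meet along
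$$\ell'(p)=\operatorname{Pl}_p(S,b)-\operatorname{Pl}_p(S,c).$$

Choose $r''\in B$ with $r''(1)=a$, and let $x$ be the alternative it eliminates from $T$. All later sets visited by $r''$ contain $a$, while those visited by $r$ or $r'$ do not. So, in the same way, $r''$ meets both $r$ and $r'$ along
$$\ell(p)=\operatorname{Pl}_p(T,a)-\operatorname{Pl}_p(T,x).$$
The forms $\ell$ and $\ell'$ are independent because $S\ne T$. Lemma 4 gives $r\sim_Br'$. ∎

For STV, the group $H_{d-1}$ swaps the top two positions. Fix $m\ge3$, and consider noise models that make STV the MLE on tie-free profiles of up to $N$ votes. By Corollary 1, if $\log(1/p_{\min})=o(N^{m-5/2})$, then $N$ votes give only a vanishing advantage over guessing the order of the two best alternatives.

Finally, we turn to ERSF-STV [5]. It uses the scores $s_j$ of STV without the vectors $c_j$. Equivalently, it selects the STV runs that lexicographically minimize the sequence of tallies of the eliminated alternatives.

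**Theorem 6** *Deciding whether a given alternative is first in some ERSF-STV ranking is $\mathrm P^{\mathrm{NP}}$-complete, even when the votes are listed individually.*

**Proof:** With an NP oracle, we can find the least tally sequence one entry at a time, and then ask whether a ranking attaining it has the given alternative first.

For hardness, we use Krentel's theorem [10]: it is $\mathrm P^{\mathrm{NP}}$-complete to decide whether a Boolean formula on $x_1,\dots,x_t$ is satisfiable with $x_t=1$ in its lexicographically greatest satisfying assignment. Allowing the all-zero assignment makes the formula satisfiable without changing the answer. Convert it to conjunctive normal form, with auxiliary variables $x_{t+1},\dots,x_n$ ordered last. We may assume that no clause mentions a variable twice.

The alternatives are literals $x_i,\bar x_i$ and counters $q_i$ for $0\le i\le n$, together with finalists $y,z$. The variable $x_0$ is a dummy. We specify the beginning of each vote. It continues with whichever of $y,z$ have not appeared, and then with the other alternatives in any order.

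There are the following *signal votes*:

- For each clause, one vote listing its literals in decreasing order of index, followed by $q_0,x_0,\bar x_0$.
- For each $1\le i\le n$, one vote $(x_i,q_i,\bar x_i)$.
- One vote $(\bar x_t,y)$ and one vote $(x_t,z)$.

Let $h$ be their number, and put $u=h+1$ and $W=10(n+1)u$. Add these votes:

- For each literal $\lambda$ of index $i$, enough votes $(\lambda,\bar\lambda)$ to make its initial tally $W+iu$.
- For each $i$, exactly $W+(n+1+i)u$ votes $(q_i,x_i,\bar x_i)$.
- $2W$ votes $(y,z)$ and $2W$ votes $(z,y)$.

The profile has polynomial size. Every run has three phases.

*Choosing an assignment.* For $i=0,\dots,n$ in order, the lowest tally is $W+iu$, attained exactly by $x_i$ and $\bar x_i$. Indeed, no transfer in this phase reaches a pair of higher index. Survivors of earlier pairs have at least $2W-h$ votes, counters have at least $W+(n+1)u$, and finalists have at least $2W$. Regard the eliminated literal as false. Every assignment arises, and all assignments have the same tally sequence so far.

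*Evaluating it.* The tally of $q_i$ is now $W+(n+1+i)u+e_i$, where $e_0$ is the number of falsified clauses and $e_i=1-x_i$ for $i\ge1$. We have $0\le e_i<u$, and all these tallies are below $2W-h$. The counters are therefore eliminated in the order $q_0,\dots,q_n$, with the votes of $q_i$ going to the survivor of pair $i$. ERSF-STV minimizes $(e_0,\dots,e_n)$ lexicographically. So all its runs give $x_1,\dots,x_n$ the greatest satisfying assignment.

*Choosing the winner.* Every surviving literal now has at least $3W-h$ votes. One finalist has $2W+1$ votes and the other has $2W$, with $y$ ahead exactly when $x_t=1$. The trailing finalist is eliminated, leaving the other with at least $4W$ votes. As long as that finalist remains, a literal of index $i$ can hold at most
$$2(W+iu)+W+(n+1+i)u+h<4W$$
votes. The finalist is therefore never eliminated. Thus every ERSF-STV ranking has $y$ first if $x_t=1$, and $z$ first otherwise. ∎

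## 8 Conclusions

Among polyhedral rules, those that are MLEs for every bounded electorate are exactly the ones computed by chain rules. The length of the canonical chain gives both the least ERSF depth and the growth rate of the required log-likelihood ratios. Every chain rule has neutral, consistent tiebreaking that leaves only the ties forced by symmetry. For positional elimination rules it takes polynomial time, whereas ERSF-STV is $\mathrm P^{\mathrm{NP}}$-complete.

The constants in Section 4 depend on the rule and on $m$, and $f^*$ is in general not continuous. We have not addressed the two axiomatic conjectures in [5]. Our algorithm also relies on complete strict votes, since one vote must be able to settle every tie. We leave open whether STV with truncated ballots has anonymous, neutral, and consistent tiebreaking in polynomial time.

## References

[1] J. Bartholdi III, C. Tovey, and M. Trick. Voting schemes for which it can be difficult to tell who won the election. *Social Choice and Welfare*, 6:157–165, 1989.

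[2] N. Boehmer, R. Bredereck, and D. Peters. Rank aggregation using scoring rules. In *AAAI*, 2023. arXiv:2209.08856.

[3] P. J. Cameron, R. Solomon, and A. Turull. Chains of subgroups in symmetric groups. *Journal of Algebra*, 127:340–352, 1989.

[4] I. Caragiannis, A. D. Procaccia, and N. Shah. Modal ranking: A uniquely robust voting rule. In *AAAI*, 2014.

[5] V. Conitzer, M. Rognlie, and L. Xia. Preference functions that score rankings and maximum likelihood estimation. In *COMSOC*, 2008, and *IJCAI*, 2009. Terminology and numbering follow the COMSOC version.

[6] V. Conitzer and T. Sandholm. Common voting rules as maximum likelihood estimators. In *UAI*, pages 145–152, 2005.

[7] R. Freeman, M. Brill, and V. Conitzer. General tiebreaking schemes for computational social choice. In *AAMAS*, 2015.

[8] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

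[9] R. Jaume and G. Rote. Recursively-regular subdivisions and applications. *Journal of Computational Geometry*, 7(1), 2016.

[10] M. W. Krentel. The complexity of optimization problems. *Journal of Computer and System Sciences*, 36:490–509, 1988.

[11] P. Lederer. Characterizations of sequential scoring rules in rank aggregation. arXiv:2612.04276, 2026.

[12] J. Verschae, M. Villagra, and L. von Niederhäusern. On the geometry of symmetry breaking inequalities. *Mathematical Programming*, 197, 2023.

[13] L. Xia. Most equitable voting rules. In *EC*, 2023.

[14] H. P. Young and A. Levenglick. A consistent extension of Condorcet's election principle. *SIAM Journal on Applied Mathematics*, 35(2):285–300, 1978.

[15] T. M. Zavist and T. N. Tideman. Complete independence of clones in the ranked pairs rule. *Social Choice and Welfare*, 6:167–173, 1989.
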